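# On the Learnability of Regression Functions from Pooled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data sets record only totals: each observation is the sum of the covariates and the sum of the labels of $m$ individuals. Nonparametric estimators for such data have existed for over twenty years. However, their guarantees assume that the characteristic function of the covariates has no zeros, which excludes even the uniform design, and the minimax rate under the usual assumptions of regression has remained unknown. We study this rate for $s$-Hölder functions on $[0,1]^d$, given $n$ pools. For arbitrary designs it is $\min\{1,(\log m/\log n)^s\}$, uniformly in $m\ge2$. For fixed $m$ and a $\beta$-Hölder design density bounded away from zero, it is $(\log n)^{-2sd/(d-\beta)}$ when $0\le\beta<d$. When $\beta\ge d$ it is polynomial, and equals $n^{-s/(2s+(2m-1)d)}$ for $s\ge d/2$. The upper bounds need no knowledge of the design, while the lower bounds hold for known designs and binary labels. The same arguments give the rates for density and Wasserstein estimation. Thus the smoothness of the design, which does not affect the rate for individual data, decides whether polynomially many samples suffice as soon as two individuals are pooled.

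## 1 Introduction

Learning how a response depends on covariates is a basic task in statistics and machine learning. In many studies, neither quantity is recorded for individuals. A survey reports household income and spending, an assay is run on pooled specimens, or a data holder releases only group totals. The learner sees sums over $m$ individuals but still wants the regression function of one individual.

Linton and Whang [1] introduced nonparametric estimators for this setting, and later work refined their approach [2, 3, 4]. These methods take an $m$-th root of an empirical characteristic function, and assume that the true one never vanishes. Ordinary regression needs no such condition. For $m=1$, the minimax rate is $n^{-s/(2s+d)}$ whether the design is arbitrary, has a density bounded above and below, or is smooth [5, 6].

The condition hides a real difficulty. Take $m=2$, labels $\pm1$, a design density $f$, and a rapidly oscillating regression function $r$. The law of the totals is determined by $f*f$, $f*(rf)$ and $(rf)*(rf)$. Replacing $r$ by $-r$ changes only the middle term, which is tiny if the spectra of $f$ and $rf$ barely overlap. How accurately can $r$ be learned, then, when we assume only what regression theory usually assumes?

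We answer this by measuring how wide and how deep a gap the spectrum of a design can have. Inequalities for analytic functions limit such gaps and give upper bounds. Explicit designs attain these limits and give lower bounds.

**Contributions.** For $m\ge2$ we prove the following minimax rates. The first holds uniformly in $m$, and the others hold for each fixed $m$.

| Design on $[0,1]^d$ | Minimax $L^2$ error |
|---|---|
| arbitrary | $\min\{1,(\log m/\log n)^s\}$ |
| density bounded above and below | $(\log n)^{-2s}$ |
| also $\beta$-Hölder, $0<\beta<d$ | $(\log n)^{-2sd/(d-\beta)}$ |
| also $\beta$-Hölder, $\beta\ge d$ | $n^{-s/(2s+(2m-1)d)}$ for $s\ge d/2$ |

For $\beta\ge d$ and $s<d/2$, we prove a polynomial rate but do not determine the optimal exponent. For density estimation we determine the rate for every $\beta>0$.

## 2 Related Work

**Fourier methods for grouped data** are the closest earlier work. Linton and Whang [1] proved consistency and asymptotic normality of density and regression estimators, with rates governed by the tails of the characteristic function. Meister [2] obtained optimal rates for density estimation over classes in which the $m$-th root can be identified directly. Delaigle and Zhou [3] treated group testing with aggregated covariates, and Duval and Kappus [4] constructed adaptive density estimators. Identity (1) below is the common starting point of this literature.

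**Learning from aggregates** has also been studied under other restrictions. Learning from label proportions keeps the individual covariates [7]. Work that aggregates the covariates as well has considered sparse linear models [8].

**Deconvolution with zeros.** When the convolution kernel is known, zeros of its transform can be bypassed by analytic continuation [9] or by inverting a Laplace transform on a shifted line [10]. We use both ideas, with an unknown kernel. The autoconvolution equation is ill-posed [11], but admits polynomial error bounds for sufficiently smooth solutions that are positive at the origin [12]. This anticipates the role of the boundary in Theorem 4.4.

**Analytic techniques.** We use the three-circles theorem as in population recovery [13], and a short-arc estimate of the kind proved by Borwein and Erdélyi [14]. Rotating separated spectral components is a known source of instability in phase retrieval [15]. The trade-off between the width and depth of a spectral gap is an instance of Bode's sensitivity integral [16].

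To our knowledge, none of this work gives matching bounds for pooled regression without assumptions on the characteristic function, or identifies a threshold in the smoothness of the design.

## 3 The Information Retained by Pooled Data

### 3.1 Totals and their transforms

Let $Q=[0,1]^d$. An individual is a pair $(X,Y)\in Q\times[-1,1]$ with design $X\sim\mu$ and regression function $r(x)=\mathbb E[Y\mid X=x]$. A pool $(\bar X,\bar Y)$ is the sum of $m$ independent individuals.

For a signed measure or integrable function $\nu$, write $\mathcal L\nu(z)=\int e^{-z\cdot x}\,d\nu(x)$, where $z\in\mathbb C^d$. Functions on $Q$ are extended by zero. Put $F=\mathcal L\mu$ and $G=\mathcal L(r\mu)$. Both are entire and bounded by $e^{|\operatorname{Re}z|_1}$.

Let $P_0$ be the law of $\bar X$, and let $P_1(A)=\mathbb E[\bar Y\,1\{\bar X\in A\}]/m$. Independence gives
$$\mathcal LP_0=F^m,\qquad \mathcal LP_1=GF^{m-1}.\tag{1}$$
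Since $F(0)=1$, these identities determine $F$ and $G$ near the origin, and hence determine $\mu$ and $r\mu$. The question is how stable this recovery is.

### 3.2 Binary labels

Suppose that $Y\in\{-1,1\}$, that $\mu$ has density $f$, and that $g=rf$. The joint density of $(\bar X,\bar Y)$ at $\bar Y=2j-m$ is
$$p^{(j)}=2^{-m}\binom mj(f+g)^{*j}*(f-g)^{*(m-j)}.\tag{2}$$
Its transform is a homogeneous polynomial of degree $m$ in $F$ and $G$. Where $F$ is negligible, multiplying $G$ by an $m$-th root of unity therefore has almost no effect on the data.

## 4 Learnability of the Regression Function

### 4.1 Problem formulation

For $a>0$ and $j=\lceil a\rceil-1$, define the Hölder norm on $Q$ by
$$\|g\|_{C^a}=\max_{|\gamma|\le j}\|\partial^\gamma g\|_\infty+\max_{|\gamma|=j}\sup_{x\ne x'}\frac{|\partial^\gamma g(x)-\partial^\gamma g(x')|}{|x-x'|^{a-j}}.$$
For $a=0$, let $\|g\|_{C^0}=\sup|g|$, with no continuity required. Fix $s>0$ and $B>1$, and let $\mathcal H^s=\{r:\|r\|_{C^s}\le1\}$.

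**Definition 4.1 (Design classes and risk).** The class $\mathcal D_*$ contains all probability measures on $Q$. For $\beta\ge0$, the class $\mathcal D_\beta$ contains those with a density satisfying $f\ge1/B$ on $Q$ and $\|f\|_{C^\beta}\le B$. The minimax risk from $n$ independent pools is
$$\mathcal R_{n,m}(\mathcal D)=\inf_{\hat r}\ \sup\ \mathbb E\|\hat r-r\|_{L^2(\mu)},$$
where the supremum is over laws of $(X,Y)$ with $\mu\in\mathcal D$ and $r\in\mathcal H^s$.

The estimator is not told $\mu$. All lower bounds in this section remain true if it is told $\mu$ and the labels are binary.

### 4.2 Arbitrary designs

**Theorem 4.2.** *For all $m,n\ge2$,*
$$\mathcal R_{n,m}(\mathcal D_*)\asymp\min\Big\{1,\Big(\frac{\log m}{\log n}\Big)^s\Big\},$$
*with constants depending only on $s$ and $d$.*

Equivalently, reaching a small error $\varepsilon$ takes $m^{\Theta(\varepsilon^{-1/s})}$ pools. The data determine $F$ and $G$ accurately within distance of order $(\log n)/m$ from the origin, and analytic continuation extends this to $\log n/\log m$. A spline design shows that no estimator reaches further. Appendix B contains the proof.

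### 4.3 Rough designs

The hard design in Theorem 4.2 nearly vanishes at the boundary. Bounding the density from below improves the rate, but leaves it logarithmic.

**Theorem 4.3.** *Fix $m\ge2$ and $0\le\beta<d$. For $n\ge2$,*
$$\mathcal R_{n,m}(\mathcal D_\beta)\asymp(\log n)^{-2sd/(d-\beta)},$$
*with constants depending only on $s,d,m,\beta,B$.*

The exponent has a simple interpretation. To conceal an oscillation of frequency $\omega$, the transform $F$ must be polynomially small in $n$ on a band of width about $\log n$. The corner of the cube limits the product of the width and the logarithmic depth of such a gap to about $\omega^{1-\beta/d}$. The first frequency that can be concealed thus satisfies $\omega^{1-\beta/d}\asymp\log^2n$, and the resulting error is $\omega^{-s}$. Appendix C proves both bounds.

### 4.4 Smooth designs

**Theorem 4.4.** *Fix $m\ge2$ and $\beta\ge d$. If $s\ge d/2$, then*
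$$\mathcal R_{n,m}(\mathcal D_\beta)\asymp n^{-s/(2s+(2m-1)d)}.$$
*If $s<d/2$, then $\mathcal R_{n,m}(\mathcal D_\beta)\lesssim n^{-s/(2md)}$. The constants depend only on $s,d,m,\beta,B$.*

With $d$ derivatives, $F(z)$ is close to $f(0)/(z_1\cdots z_d)$ in relative error whenever all $\operatorname{Re}z_j$ equal a large constant. Taking the $m$-th root is stable there, whatever zeros the characteristic function has. See Appendix D. Together, the last two theorems locate the threshold for every $s$.

**Corollary 4.5.** *Fix $m\ge2$ and $s>0$. Error $\varepsilon$ is achievable over $\mathcal D_\beta$ from $\mathrm{poly}(1/\varepsilon)$ pools if and only if $\beta\ge d$.*

## 5 From Regression to Unlabeled Pools: Distribution Estimation

The same tools apply to the problem of [2, 4], in which only $\bar X$ is observed.

**Corollary 5.1.** *Suppose that $n$ independent copies of $\bar X$ are observed, with $m,n\ge2$.*

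*(i) The minimax expected $1$-Wasserstein error over $\mathcal D_*$ is of order $\min\{1,\log m/\log n\}$, uniformly in $m$.*

*(ii) For fixed $m$, the minimax expected $L^2$ error for the density over $\mathcal D_\beta$ is of order $(\log n)^{-2\beta d/(d-\beta)}$ if $0<\beta<d$, and $n^{-\beta/(2\beta+(2m-1)d)}$ if $\beta\ge d$.*

For example, consider densities on $[0,1]$ that are bounded below and observed in pairs. Lipschitz densities can be learned at rate $n^{-1/5}$, whereas the optimal rate for $0.9$-Hölder densities is $(\log n)^{-18}$. The proof is in Appendix E.

## 6 Conclusion

Pooling preserves the regression function in principle, but the cost of recovering it depends sharply on the design. On the cube, that cost is polynomial exactly when the design class has smoothness at least $d$. Below this threshold, and for arbitrary designs, we have determined the logarithmic rates up to constants. Appendix F lists what remains open.

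## A Common Tools

Constants $c,C>0$ may change from line to line. In Lemmas A.1–A.3 and Appendix B they do not depend on $m$. For fixed $m$ it suffices to consider large $n$, because the risks are bounded and nonincreasing in $n$. Write $\Pi(z)=z_1\cdots z_d$ and $\mathbf 1=(1,\dots,1)$.

### A.1 Standard facts

**Hölder norms.** If $\omega\ge1$ and $\|\partial^\gamma g\|_\infty\le\omega^{|\gamma|}$ for $|\gamma|\le\lceil a\rceil$, then $\|g\|_{C^a}\le C\omega^a$.

**Smoothing** (see [17]). For $a>0$ and $N\ge1$ there is a linear map $T_N$ into real trigonometric polynomials of period $2$ and degree at most $N$ in each variable, such that
$$\begin{aligned}
\|T_Ng\|_{L^2([0,2]^d)}&\le C\|g\|_{L^2(Q)},\\
\|g-T_Ng\|_{L^\infty(Q)}&\le CN^{-a}\|g\|_{C^a},\\
\|\partial^\gamma T_Ng\|_\infty&\le C_\gamma N^{(|\gamma|-a)_+}\|g\|_{C^a}.
\end{aligned}\tag{3}$$
To construct it, extend $g$ by higher-order reflection, cut off and periodize. Then convolve with $N^d\chi(N\cdot)$, where $\chi$ has a smooth even Fourier transform supported in $[-\pi,\pi]^d$ and equal to $1$ near the origin.

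**Integration by parts.** For smooth $g$,
$$\Pi(z)\int_Qe^{-z\cdot x}g\,dx=\sum_{I_0,I_1,I}\ \prod_{j\in I_1}(-e^{-z_j})\int_{[0,1]^I}e^{-z_I\cdot x_I}\,\partial_Ig(0_{I_0},1_{I_1},x_I)\,dx_I.\tag{4}$$
The sum is over partitions of the coordinates into three sets, and $\partial_I=\prod_{j\in I}\partial_j$.

**Two-point bound** [18]. Suppose two parameters are at distance $\Delta$, and their laws for one pool are at total variation distance at most $1/(2n)$. Then the minimax expected error is at least $\Delta/4$.

### A.2 From low frequencies to the regression function

**Lemma A.1.** *Let $\nu,\tilde\nu$ be positive measures on $Q$ of mass at most $1$, let $r,\tilde r\in\mathcal H^s$, and let $N\ge1$. Define*
$$\mathcal E^2=\sum_{k\in\mathbb Z^d,\ |k|_\infty\le2N}\Big(|\mathcal L(\nu-\tilde\nu)(i\pi k)|^2+|\mathcal L(r\nu-\tilde r\tilde\nu)(i\pi k)|^2\Big).$$
*Then $\|r-\tilde r\|_{L^2(\nu)}^2\le C\big(N^{-2s}+\mathcal E\|r-\tilde r\|_{L^2(Q)}\big)$.*

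*Proof.* Put $p=T_Nr$, $\tilde p=T_N\tilde r$, $q=p-\tilde p$ and $\ell=\|r-\tilde r\|_{L^2(Q)}$. By (3), the polynomials $q$, $q\tilde p$ and $q^2$ have degree at most $2N$ and norm at most $C\ell$ in $L^2([0,2]^d)$. By Parseval and Cauchy–Schwarz, their integrals against $\nu-\tilde\nu$ or $r\nu-\tilde r\tilde\nu$ are at most $C\mathcal E\ell$ in absolute value. Therefore
$$\begin{aligned}
\|q\|^2_{L^2(\nu)}&=\int q(p-r)\,d\nu+\int q\,d(r\nu-\tilde r\tilde\nu)+\int q(\tilde r-\tilde p)\,d\tilde\nu+\int q\tilde p\,d(\tilde\nu-\nu)\\
&\le CN^{-s}\big(\|q\|_{L^2(\nu)}+\|q\|_{L^2(\tilde\nu)}\big)+C\mathcal E\ell,
\end{aligned}$$
and $\|q\|^2_{L^2(\tilde\nu)}\le\|q\|^2_{L^2(\nu)}+C\mathcal E\ell$. These give $\|q\|^2_{L^2(\nu)}\le C(N^{-2s}+\mathcal E\ell)$. Finally, $|r-\tilde r-q|\le CN^{-s}$ on $Q$. ∎

### A.3 A minimum-distance estimator

A tilde marks objects belonging to a fitted model $(\tilde\mu,\tilde r)$. Define
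$$K_j=\sum_{l=0}^{j-1}F^l\tilde F^{j-1-l},\qquad W=\frac1mF^{m-1}K_m,\qquad\lambda=\frac14\log n.$$

**Lemma A.2.** *For any design class $\mathcal D$, there is an estimator $(\tilde\mu,\tilde r)\in\mathcal D\times\mathcal H^s$ with the following property. With probability at least $1-Cn^{-1/4}$, for both $H=F-\tilde F$ and $H=G-\tilde G$,*
$$|H(z)W(z)|\le e^{-\lambda+2m|\operatorname{Re}z|_1}\prod_j(1+m|z_j|)\qquad\text{for all }z\in\mathbb C^d.\tag{5}$$

*Proof.* For a signed measure $\nu$ on $[0,m]^d$, set
$$\|\nu\|_*=\sum_{I\subseteq\{1,\dots,d\}}m^{-|I|}\int_{[0,m]^I}|\nu\{x:x_I\ge t\}|\,dt.$$
Applying $e^{-zx}=1-z\int_0^me^{-zt}1\{t\le x\}\,dt$ in each coordinate gives
$$|\mathcal L\nu(z)|\le\|\nu\|_*\,e^{m|\operatorname{Re}z|_1}\prod_j(1+m|z_j|).\tag{6}$$

The empirical versions of $P_0$ and $P_1$ each have expected error at most $2^d/\sqrt n$ in this norm, since $|\bar Y/m|\le1$. Choose $(\tilde\mu,\tilde r)$ to minimize the sum of the distances from $\tilde P_0,\tilde P_1$ to these empirical measures, up to $n^{-1/2}$. Choosing from a countable dense family makes this measurable. By the triangle and Markov inequalities,
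$$\|P_0-\tilde P_0\|_*+\|P_1-\tilde P_1\|_*\le e^{-\lambda}$$
with the stated probability.

Let $\Delta_j=\mathcal L(P_j-\tilde P_j)$. From (1) and $F^j-\tilde F^j=(F-\tilde F)K_j$,
$$(F-\tilde F)W=\frac{F^{m-1}\Delta_0}{m},\qquad(G-\tilde G)W=\frac{K_m\Delta_1-\tilde GK_{m-1}\Delta_0}{m}.$$
Each coefficient of a $\Delta_j$ is bounded by $e^{m|\operatorname{Re}z|_1}$, so (6) gives (5). ∎

The failure event contributes $O(n^{-1/4})$ to the risk, which is negligible wherever we use this lemma.

### A.4 Division by an analytic function

**Lemma A.3.** *Let $h,V$ be entire functions of one variable with $V(w_0)\ne0$. Suppose that $|h|\le M$ and $|hV|\le\delta$ on the circle $|w-w_0|=R$. Then*
$$|h(w)|^3\le M^2\delta/|V(w_0)|\qquad\text{for }|w-w_0|\le R/2.$$

*Proof.* By Jensen's formula, the mean of $\log|V|$ on the circle is at least $\log|V(w_0)|$. Hence the mean of $\log(|h|/M)$ is at most $\log\big(\delta/(M|V(w_0)|)\big)$. The function $\log(|h|/M)$ is subharmonic and nonpositive on the disc. The normalized Poisson kernel is at least $1/3$ within half the radius, so there the function is at most one third of its mean on the circle. ∎

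### A.5 The contribution of a corner

**Lemma A.4.** *Let $\mu\in\mathcal D_\beta$ with $0<\beta\le d$. Let $\Omega\ge1$ and $\tau=\Omega^{1-\beta/d}$. If $\operatorname{Re}z_j=u>0$ and $|z_j|\le\Omega$ for all $j$, then*
$$|\Pi(z)F(z)-f(0)|\le C\big(\tau/u+(\tau/u)^d\big).$$

*Proof.* Let $g=T_\Omega f$. Replacing $f$ by $g$ on $Q$ changes $\Pi F$ by at most $C\Omega^{d-\beta}u^{-d}=C(\tau/u)^d$. Since $u\le\Omega$, we also have $|g(0)-f(0)|\le C\Omega^{-\beta}\le C(\tau/u)^d$.

Now apply (4). The term with $I=I_1=\emptyset$ is $g(0)$. The other terms with $I=\emptyset$ are at most $Ce^{-u}\le C\tau/u$. A term with $|I|=k\ge1$ is at most $C\Omega^{(k-\beta)_+}u^{-k}$. This is at most $C(\tau/u)^k$, because $(k-\beta)_+\le k(1-\beta/d)$ for $k\le d$. ∎

## B Proof for Theorem 4.2

### B.1 Upper bound

Work on the event of Lemma A.2. Fix $\xi\in\mathbb R^d$ with $|\xi|_1=1$, and put $h(w)=H(w\xi)$ and $V(w)=W(w\xi)$. Then
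$$V(0)=1,\qquad|h(w)|\le2e^{|w|},\qquad|h(w)V(w)|\le e^{-\lambda+3m|w|}.$$
Apply Lemma A.3 with $R=\lambda/(6m)$. For $|w|\le R/2$ it gives $|h(w)|^3\le4e^{2R-\lambda/2}$, and so $|h(w)|\le2e^{-\lambda/9}$.

Let $T=\lambda/(50\log m)$. We claim that $|h(w)|\le2e^{-T}$ for $|w|\le T$. This is immediate if $T\le R/2$. Otherwise, apply Hadamard's three-circles theorem with radii $R/2$, $T$ and $eT$. Since $2eT/R\le m$, the inner circle has weight $1/\log(2eT/R)\ge1/\log m$. Hence
$$\max_{|w|\le T}\log\frac{|h(w)|}2\le-\frac{\lambda}{9\log m}+eT\le-T.$$

Thus $|H(i\xi)|\le2e^{-T}$ for every real $\xi$ with $|\xi|_1\le T$. If $T\ge2\pi d$, apply Lemma A.1 to $\mu,\tilde\mu$ with $N=T/(2\pi d)$. We have $\mathcal E\le CT^{d/2}e^{-T}$, so $\|r-\tilde r\|_{L^2(\mu)}\le CT^{-s}$. If $T<2\pi d$, the trivial bound $2$ suffices. ∎

### B.2 Lower bound

Let $k=C_1\lceil\log n/\log m\rceil$ for a large absolute integer $C_1\ge30$. Let $Z$ be a sum of $k$ independent uniform variables on $[0,1]$. Take $X_1=Z/k$, and let the other coordinates be independent and uniform. They carry no information and can be ignored.

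Use binary labels and
$$r_\theta(x)=\alpha\cos(2\pi kx_1+\theta),\qquad\alpha=ck^{-s},$$
with $c$ small enough that $r_\theta\in\mathcal H^s$. We compare phase $0$ with $\theta=2\pi\lfloor m/2\rfloor/m\in[2\pi/3,\pi]$. Since $Z$ is uniform modulo $1$,
$$\|r_\theta-r_0\|^2_{L^2(\mu)}=2\alpha^2\sin^2(\theta/2)\ge\alpha^2.$$

Write $\operatorname{sinc}y=\sin y/y$ and $\Psi(v)=\mathbb Ee^{2\pi ivZ}$, so that $|\Psi(v)|=|\operatorname{sinc}\pi v|^k$. Then
$$\Phi_\theta(v,t):=\mathbb E_\theta e^{2\pi ivZ+itY}=\sum_{l=-1}^1c_l(t)e^{il\theta}\Psi(v+l),\qquad|c_l(t)|\le1,\tag{7}$$
where $c_0=\cos t$ and $c_{\pm1}=\frac{i\alpha}2\sin t$.

Choose $l_0\in\{-1,0,1\}$ minimizing $|v+l|$, and let $y=\pi|v+l_0|$. Among these three indices, $l_0$ maximizes $|\operatorname{sinc}\pi(v+l)|$. The identity $\sum_{l\in\mathbb Z}\operatorname{sinc}^2\pi(v+l)=1$ therefore gives
$$|\Phi_\theta|,\ |\Phi_0|\le|\operatorname{sinc}y|^{k-2}.$$
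The other two indices satisfy $|v+l|\ge1/2$, so
$$|e^{-il_0\theta}\Phi_\theta-\Phi_0|\le4\big(\tfrac2\pi|\sin y|\big)^k.$$
Since $e^{im\theta}=1$ and $(k-2)(m-1)\ge k(m-1)/2+1$, it follows that
$$|\Phi_\theta^m-\Phi_0^m|\le4m\Big(\tfrac2\pi|\sin y|\,|\operatorname{sinc}y|^{(m-1)/2}\Big)^k|\operatorname{sinc}y|.$$

The inequality $\csc^2y\ge y^{-2}+1/3$ gives $\operatorname{sinc}^2y\le(1+y^2/3)^{-1}$. With Bernoulli's inequality, this bounds the quantity in parentheses by
$$\tfrac2\pi\min\big\{1,\sqrt{6/(m-1)}\big\}\le m^{-1/5}.$$
Also, $\int\operatorname{sinc}^2y(v)\,dv\le3$. By Plancherel on $\mathbb R\times\mathbb Z$, the two densities of $(k\bar X_1,\bar Y)$ differ by at most $Cm^{1-k/5}$ in $L^2$. Their support has measure $km(m+1)$, so their total variation distance is at most
$$C\sqrt k\,m^{2-k/5}\le C\sqrt k\,2^{-k/15}n^{-2}\le\frac1{2n}.$$
Here we used $m^{k/15}\ge\max\{m^2,n^2,2^{k/15}\}$ and took $C_1$ large. The two-point bound gives risk at least $ck^{-s}$. ∎

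## C Proof for Theorem 4.3

### C.1 Upper bound

Work on the event of Lemma A.2. Let $\omega$ be large, and put $\sigma=\Lambda\omega^{1-\beta/d}$ for a constant $\Lambda\ge3$ chosen below. Fix $\xi\in[-\omega,\omega]^d$, and set
$$z(w)=i\xi+w\mathbf 1,\qquad S(w)=\Pi(z(w))F(z(w)).$$
Define $\tilde S$ likewise. Let $\Gamma$ be the circle $|w-\sigma|=\sigma$.

**Step 1: bounds on the circle and at its center.** We claim that
$$|S(w)|\le C(\sigma/\operatorname{Re}w)^d\ \text{ on }\Gamma\setminus\{0\},\qquad|S(\sigma)-b|\le C/\Lambda\tag{8}$$
for some real $b\in[c,B]$, with $c,C$ independent of $\Lambda$.

If $\beta>0$, then $\sigma\le\omega$ for large $\omega$. Lemma A.4 with $\Omega=3\omega$ has $\tau\le3\sigma/\Lambda$, and proves (8) with $b=f(0)$.

If $\beta=0$, the first bound follows from $|z_j|\le3\sigma$ and $|F(z)|\le B(\operatorname{Re}w)^{-d}$. For the second, take
$$b=\sigma^d\int_Qe^{-\sigma|x|_1}f\,dx\in\big[(1-e^{-1})^d/B,\ B\big].$$
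The inequality $|e^{-i\xi\cdot x}-1|\le\omega|x|_1$ gives $|\sigma^dF(z(\sigma))-b|\le Bd/\Lambda$. Moreover, $\Pi(z(\sigma))/\sigma^d=1+O(1/\Lambda)$. This proves (8).

The same bounds hold for $\tilde S$. Fix $\Lambda$ so that $S(\sigma)$ and $\tilde S(\sigma)$ have moduli at least $c$ and arguments in $[-1/m,1/m]$. Put $p=2d(m-1)$ and
$$U(w)=\Pi(z(w))^{2m-2}W(z(w))=\frac{S(w)^{m-1}}m\sum_{l=0}^{m-1}S(w)^l\tilde S(w)^{m-1-l}.$$
At $w=\sigma$, every term of the sum has argument in $[-1,1]$. Therefore $|U(\sigma)|\ge c$. On $\Gamma\setminus\{0\}$ we have $|U(w)|\le C_0(2\sigma/\operatorname{Re}w)^p$ for some $C_0\ge1$.

**Step 2: a point near the origin where $W$ is not too small.** On $\Gamma$ we have $|w|^2=2\sigma\operatorname{Re}w$. Hence the entire function
$$U_1(w)=C_0^{-1}\Big(\frac w{2\sigma}\Big)^{2p}U(w)$$
satisfies $|U_1|\le1$ on $\Gamma$, and $|U_1(\sigma)|\ge c$.

Let $1\le L\le\min(\sigma,\omega)$. The arc $\Gamma\cap\{|w|\le L\}$ is at least a fraction $L/(\pi\sigma)$ of the circle. Let $w_0$ maximize $|U_1|$ on this arc. Since $\log|U_1|\le0$ on $\Gamma$, Jensen's formula gives
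$$\log c\le\frac{L}{\pi\sigma}\log|U_1(w_0)|.$$
As $|U(w_0)|\ge|U_1(w_0)|$ and $|z_j(w_0)|\le2\omega$, we obtain
$$|W(z(w_0))|\ge(2\omega)^{-p}e^{-C_2\sigma/L}.\tag{9}$$

**Step 3: division.** Apply Lemma A.3 to $H(z(w))$ and $W(z(w))$ on the circle of radius $2L$ about $w_0$. On this circle, $|\operatorname{Re}z|_1\le3dL$ and $|z_j|\le4\omega$. The point $w=0$ lies within half the radius. By (5), (9) and $|H|\le2e^{3dL}$,
$$|H(i\xi)|^3\le C\omega^{2md}\exp\big(-\lambda+9mdL+C_2\sigma/L\big).$$
Choose
$$L=\frac\lambda{36md},\qquad\sigma=\frac{\lambda L}{4C_2},\qquad\omega=\Big(\frac\sigma\Lambda\Big)^{d/(d-\beta)}\asymp(\log n)^{2d/(d-\beta)}.$$
For large $n$ these satisfy all the preceding requirements, and $|H(i\xi)|^3\le C\omega^{2md}n^{-1/8}$ throughout $[-\omega,\omega]^d$.

Apply Lemma A.1 with $N=\omega/(2\pi)$. Since $\mathcal E$ is polynomially small in $n$, we get $\|r-\tilde r\|_{L^2(\mu)}\le C\omega^{-s}$. ∎

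### C.2 Lower bound

Let $J=\lceil2\log n\rceil$, $L=24J$ and $\omega=\Lambda L^{2d/(d-\beta)}$, where $\Lambda\ge12$ is a large constant. In particular, $\omega\ge12L^2$. Define the disjoint cubes $\Xi_\pm=\pm\omega\mathbf 1+[-L,L]^d$.

**Step 1: a boundary correction.** Consider the real rational function
$$\Upsilon(z)=\Big(1+\frac{9L^2}{\omega^2}\Big)^L\Big(\frac{z-i\omega}{z-i\omega+3L}\Big)^L\Big(\frac{z+i\omega}{z+i\omega+3L}\Big)^L.$$
Its first factor is at most $e$, and $\Upsilon(0)=1$. Thus $(1-\Upsilon(z))/z$ vanishes at infinity and has poles only at $-3L\pm i\omega$. It is the Laplace transform of the real function
$$\psi(x)=-\frac1{2\pi i}\oint\frac{\Upsilon(z)}ze^{zx}\,dz,\qquad x\ge0,$$
where the contour surrounds these two poles and not the origin.

Around the upper pole, use the circle
$$|z-i\omega|=(1+1/L)\,|z-i\omega+3L|.$$
A diameter joins $i\omega-3L(L+1)$ to $i\omega-3L(L+1)/(2L+1)$. The circle therefore has length $O(L^2)$, and on it $\operatorname{Re}z\le-3L/2$ and $|z-i\omega|\le6L^2\le\omega/2$. The second factor of $\Upsilon$ has modulus at most $e$ there, and the third has modulus at most $(1+3L/\omega)^L\le e$. Using the conjugate circle for the lower pole, we get
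$$|\psi^{(j)}(x)|\le C_jL^2\omega^{j-1}e^{-3Lx/2},\qquad j\ge0.\tag{10}$$

Let $\kappa(x)=\psi(x)+\psi(1-x)$ on $[0,1]$. If $\xi$ is real and $\big||\xi|-\omega\big|\le L$, then $|\Upsilon(\pm i\xi)|\le e\,3^{-L}$. By (10), $\int_1^\infty|\psi|\le Ce^{-L}$. For such $\xi$, therefore,
$$\begin{aligned}
\int_0^1e^{-i\xi x}\kappa(x)\,dx&=\frac{1-\Upsilon(i\xi)}{i\xi}-e^{-i\xi}\,\frac{1-\Upsilon(-i\xi)}{i\xi}+O(e^{-L})\\
&=\int_0^1e^{-i\xi x}\,dx+O(e^{-L}).
\end{aligned}\tag{11}$$

**Step 2: the design.** Let $f$ be proportional to $1-\kappa^{\otimes d}$ on $Q$, where $\kappa^{\otimes d}(x)=\prod_j\kappa(x_j)$. By (10),
$$\|\partial^\gamma\kappa^{\otimes d}\|_\infty\le C_\gamma(L^2/\omega)^d\omega^{|\gamma|},\qquad\|\kappa^{\otimes d}\|_{C^\beta}\le CL^{2d}\omega^{\beta-d}=C\Lambda^{\beta-d}.$$
For large $\Lambda$, the normalized density belongs to $\mathcal D_\beta$ and satisfies $\|\partial^\gamma(1/f)\|_\infty\le C_\gamma\omega^{|\gamma|}$. By (11),
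$$|F(i\xi)|\le Ce^{-L}\qquad\text{on }\Xi_+\cup\Xi_-.\tag{12}$$

**Step 3: the regression functions.** We use the standard iterated-convolution cutoff [19, §1.3]. Let $b$ be the convolution of $1_{[1/4,3/4]}$ with $J$ copies of the uniform density on $[-\frac1{8J},\frac1{8J}]$. It is supported in $[1/8,7/8]$ and equals $1$ on $[3/8,5/8]$. It also satisfies $\|b^{(j)}\|_\infty\le(8J)^j$ for $j<J$, and $|\mathcal Lb(i\xi)|\le\min\{1,(8J/|\xi|)^J\}$.

Define
$$g_\theta(x)=\alpha\,b^{\otimes d}(x)\cos(\omega\mathbf 1\cdot x+\theta),\qquad r_\theta=g_\theta/f,\qquad\alpha=c\omega^{-s}.$$
For small $c$ and large $n$, the derivative bounds give $r_\theta\in\mathcal H^s$. Integration over $[3/8,5/8]^d$ gives $\|r_{2\pi/m}-r_0\|_{L^2(\mu)}\ge c\alpha$.

**Step 4: indistinguishability.** We have
$$\mathcal Lg_\theta(i\xi)=e^{i\theta}G_+(\xi)+e^{-i\theta}G_-(\xi),\qquad G_\pm(\xi)=\tfrac\alpha2\,\mathcal L(b^{\otimes d})\big(i(\xi\mp\omega\mathbf 1)\big),$$
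and $|G_\pm|\le3^{-J}$ outside $\Xi_\pm$. The three functions $F(i\cdot)$, $G_+$ and $G_-$ are bounded by $1$ and have bounded $L^2$ norms. By (12), at each point at least two of them are $O(e^{-J})$. The product of any two distinct ones thus has $L^2$ norm $O(e^{-J})$.

Take binary labels. The Fourier transform of (2) is a homogeneous polynomial of degree $m$ in $F$, $e^{i\theta}G_+$ and $e^{-i\theta}G_-$. Its three pure powers are the same for $\theta=0$ and $\theta=2\pi/m$. Every other monomial has $L^2$ norm $O(e^{-J})$.

By Plancherel and bounded support, the two laws of a pool are at total variation distance $O(e^{-J})=O(n^{-2})$. The two-point bound gives risk at least $c\omega^{-s}$. ∎

## D Proof for Theorem 4.4

### D.1 Upper bound

Densities in $\mathcal D_\beta$ have uniformly bounded $C^d$ norms, so Lemma A.4 applies with $\tau=1$. Fix a constant $\sigma$ such that $S=\Pi F$ satisfies
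$$|S(z)-f(0)|\le\frac1{2mB}\qquad\text{for }z\in\sigma\mathbf 1+i\mathbb R^d.$$
There, $S$ is the principal $m$-th root of $S^m$, and $S^m$ lies in the compact convex set
$$\mathcal K=\{w:\operatorname{Re}w\ge(2B)^{-m}\cos1,\ |w|\le(2B)^m\}.$$

**The estimator.** Let $A_0,A_1$ be the transforms of the empirical versions of $P_0,P_1$. At each point $z_k=\sigma\mathbf 1+i\pi k$, with $k\in\mathbb Z^d$, they have mean squared error at most $1/n$. At these points define
$$\hat S=\big(\operatorname{proj}_{\mathcal K}(\Pi^mA_0)\big)^{1/m},\qquad\hat F=\hat S/\Pi,\qquad\hat G=A_1/\hat F^{m-1}.$$
Choose $(\tilde\mu,\tilde r)\in\mathcal D_\beta\times\mathcal H^s$ to minimize, up to $1/n$, the $\ell^2$ distance from $(\tilde F,\tilde G)$ to $(\hat F,\hat G)$ over $|k|_\infty\le2N$.

**Error at one frequency.** The principal root is Lipschitz and bounded away from zero on $\mathcal K$. Hence $|\hat S-S|\le C|\Pi|^m|A_0-F^m|$. Also,
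$$\hat G-G=\frac{A_1-GF^{m-1}}{\hat F^{m-1}}+G\big((S/\hat S)^{m-1}-1\big).$$
At every $z_k$, it follows that
$$\mathbb E\big(|\hat F-F|^2+|\hat G-G|^2\big)\le\frac Cn|\Pi|^{2m-2}\big(1+|\Pi G|^2\big).\tag{13}$$

**Summing over frequencies.** Let $a=\min(s,d/2)$ and $g=rf$, so that $\|g\|_{C^a}\le C$. We claim that
$$\sum_{|k|_\infty\le2N}|\Pi(z_k)G(z_k)|^2\le CN^{2d-2a}.\tag{14}$$
Split $g=(g-T_Ng)+T_Ng$ on $Q$. For the first part, (14) follows from $|\Pi(z_k)|\le CN^d$, Bessel's inequality and (3).

For the second part, use (4). In a term indexed by $I$, apply Bessel's inequality to the sum over $k_I$, and count the remaining indices. This gives at most
$$CN^{d-|I|}N^{2(|I|-a)_+}\le CN^{2d-2a},$$
because $a\le d/2$. This proves (14).

Apply Lemma A.1 to $\nu=e^{-\sigma|x|_1}\mu$ and $\tilde\nu=e^{-\sigma|x|_1}\tilde\mu$. By the choice of the fit, (13) and (14),
$$\mathbb E\,\mathcal E^2\le CN^{2md-2a}/n.$$
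Both $\mu$ and $\nu$ are comparable to Lebesgue measure on $Q$. The lemma therefore gives $\|r-\tilde r\|_{L^2(\mu)}\le C(N^{-s}+\mathcal E)$. Taking $N=n^{1/(2s+2md-2a)}$ proves both upper bounds. ∎

### D.2 Lower bound

Assume $s\ge d/2$. Take $f=1_Q$ and binary labels. Let $\varphi$ be the $m$-th derivative of a nonzero smooth function compactly supported in $(0,1)$. Divide $[1/4,3/4]^d$ into $M^d$ cubes of side $\eta=1/(2M)$, with lower corners $x_l$. For signs $\epsilon_l\in\{-1,1\}$, put
$$\varphi_l(x)=c\eta^s\varphi^{\otimes d}\Big(\frac{x-x_l}\eta\Big),\qquad r_\epsilon=\sum_l\epsilon_l\varphi_l.$$
For small $c$, we have $r_\epsilon\in\mathcal H^s$ and $|r_\epsilon|\le1/2$.

Let $\epsilon'$ differ from $\epsilon$ only in coordinate $l$. By telescoping, the difference of the densities (2) is a sum of convolutions that each contain $\varphi_l$. It is thus supported in $[1/4,m-1/4]^d$. On this set, every density (2) is at least $4^{-m}f^{*m}\ge c$. By Plancherel, the squared Hellinger distance between the two laws is at most
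$$C\int|\mathcal L\varphi_l(i\xi)|^2\Big(|F(i\xi)|+|\mathcal Lr_\epsilon(i\xi)|+|\mathcal Lr_{\epsilon'}(i\xi)|\Big)^{2m-2}d\xi.$$

We have $|F(i\xi)|\le\prod_j2/|\xi_j|$, and $\mathcal L\varphi$ vanishes to order at least $m$ at zero. After rescaling, the term involving $F$ contributes at most $C\eta^{2s+(2m-1)d}$.

For uniformly random signs, Khintchine's inequality gives
$$\mathbb E_\epsilon|\mathcal Lr_\epsilon(i\xi)|^{2m-2}\le C(M^d\eta^{2s+2d})^{m-1}\le C\eta^{(2s+d)(m-1)}.$$
Since $\|\varphi_l\|_2^2\asymp\eta^{2s+d}$, the other terms contribute at most $C\eta^{(2s+d)m}$ on average. This is at most $C\eta^{2s+(2m-1)d}$ because $s\ge d/2$.

Choose $\eta$ of order $n^{-1/(2s+(2m-1)d)}$ with a small constant. For each $l$, the total variation distance between the two $n$-sample laws is then at most $1/2$ on average over $\epsilon$. By Assouad's argument [18], any estimator gets at least $M^d/4$ signs wrong on average.

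Given $\hat r$, estimate $\epsilon_l$ by the sign of $\langle\hat r,\varphi_l\rangle$. If $D$ signs are wrong, then
$$\|\hat r-r_\epsilon\|_2\ge c\eta^{s+d/2}\sqrt D\ge c\eta^{s+d/2}DM^{-d/2}.$$
Taking expectations gives risk at least $c\eta^s$. ∎

## E Proof of Corollary 5.1

**Upper bounds.** Use the preceding estimators with $Y=0$ and $\tilde r=0$.

For (i), let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Approximating it by $T_N\phi$ gives $|\int\phi\,d(\mu-\tilde\mu)|\le C(N^{-1}+\mathcal E)$. The choice of $N$ in B.1 and Kantorovich duality give the claim.

For (ii), take $\nu=\mu$ if $\beta<d$ and $\nu=e^{-\sigma|x|_1}\mu$ otherwise, and define $\tilde\nu$ likewise. Approximating $f-\tilde f$ by $T_N(f-\tilde f)$ gives
$$c\|f-\tilde f\|_2^2\le\int(f-\tilde f)\,d(\nu-\tilde\nu)\le C(N^{-\beta}+\mathcal E)\|f-\tilde f\|_2.$$
For $\beta<d$, use the choice of $N$ in C.1. For $\beta\ge d$, (13) with $G=0$ gives $\mathbb E\,\mathcal E^2\le CN^{(2m-1)d}/n$, and we optimize over $N$.

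**Lower bounds.** For (i), tilt the design in B.2 by $1+\cos(2\pi kx_1+\theta)$. This gives a probability measure under which $Z$ has a transform of the form (7), with $c_0=1$ and $c_{\pm1}=1/2$. The same total variation bound therefore holds. The test function $\cos(2\pi kx_1)/(2\pi k)$ shows that the two measures are at Wasserstein distance at least $(1-\cos\theta)/(4\pi k)$.

For (ii) with $\beta<d$, use C.2 with $s=\beta$ and the densities $(f+g_\theta)/(1+\int g_\theta)$. They lie in $\mathcal D_\beta$ for large $\Lambda$ and small $c$. Since $0\notin\Xi_\pm$, we have $|\int g_\theta|\le2e^{-J}$. The two densities are thus at $L^2$ distance at least $c\omega^{-\beta}$. The case $j=m$ of Step 4 shows that their $m$-fold convolutions are at total variation distance $O(n^{-2})$.

For (ii) with $\beta\ge d$, use D.2 with $s=\beta$ and the densities $1+r_\epsilon$. They integrate to one because $\int\varphi=0$, and lie in $\mathcal D_\beta$ for small $c$. The case $j=m$ of that argument gives the claim. ∎

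## F Limitations and Discussion

### F.1 Discussion

The logarithmic rates in Theorem 4.3 do not come from poorly covered regions or from having to estimate the design. The hard designs are close to uniform and may be revealed to the learner. For the uniform design, the jump at the boundary supplies the high frequencies against which oscillations of $r$ are measured. When $\beta<d$, a small oscillating boundary layer can cancel those frequencies on a whole band.

### F.2 Limitations

For $\beta\ge d$ and $s<d/2$, we have not determined the polynomial exponent for regression. The risk lies between the individual-data rate $n^{-s/(2s+d)}$ and our bound $n^{-s/(2md)}$.

Theorems 4.3 and 4.4 treat $m$ as fixed and use the corners of the cube, so other domains may have other thresholds. Our estimators use the class parameters, and we make no claim about their running time. The lower bounds use binary labels, and we have not studied whether a different, known noise law permits faster rates.
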